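# Optimal Accuracy of Linearly Filtered Sliding Mode Consensus for High-Order Perturbed Multi-agent Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chattering in integral sliding mode consensus protocols is often reduced by passing the relay output through a linear filter. We determine the order of the tracking accuracy that survives. We assume that the unperturbed delayed network is uniformly exponentially stable, that the relay is ideal, and that the matched perturbations are bounded and have smoothness $\beta\in[0,2)$. Among all stable linear filters of order at most $m$ whose output rate is bounded by $R$, the least ultimate error is of order $R^{-\gamma_m}$ as $R\to\infty$, in the worst case over perturbations and initial states. Here $\gamma_m=1+4q+\dots+4q^{m-1}+2q^m$ and $q=\beta/(2-\beta)$. A bank of first-order filters attains this order. For Lipschitz perturbations the exponents are $3,7,11,\dots$. For $\beta<1$ they tend to $(1+\beta)/(1-\beta)$, which no compensating signal with the same rate bound can exceed.

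## I. Introduction

In leader-following consensus, a group of agents must track a reference by exchanging information over a network. Communication delays restrict the admissible gains [2], so high linear gain is not available for suppressing perturbations. Gholami [1] separates the two difficulties. A delayed linear protocol synchronizes the nominal agents, and a local integral sliding mode term [3], [4] cancels the perturbations. To make the control continuous, [1] places a first-order filter with time constant $T$ between the relay and the agent. It states without proof that this preserves accuracy better than a saturation does.

The filter lies inside the sliding loop, where it acts as an actuator. For fast stable actuators, the general accuracy theorem gives an error $O(T)$ for a relay [5]. Oscillations of such loops, and their reduction by compensating filters, have been studied by frequency methods [6]–[8]. If the perturbation has a bounded second derivative, the argument behind RISE (robust integral of the sign of the error) control [9], [10] gives exact asymptotic rejection for small $T$.

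Rougher perturbations can be rejected exactly by other means. Second-order sliding modes handle Lipschitz perturbations, but use more than the sign of the sliding variable [11]. Fractional integration of the relay handles Hölder perturbations, but gives no bound on the control rate [12].

This paper asks how accurate the filtered protocol of [1] is, and which filter is best when the control rate is limited. We assume a uniformly exponentially stable nominal network, an ideal relay, and bounded perturbations of smoothness $\beta<2$. Errors are measured in the worst case over perturbations and initial states. We prove the following.

1. When the relay gain exceeds the perturbation bound, the filter of [1] has error of exact order $T^{(2+\beta)/(2-\beta)}$ as $T\to0$. For Lipschitz perturbations this is $T^3$, against the known $O(T)$.
2. For $\beta>0$, each additional first-order filter raises the exponent at the same order of control rate. Two filters give $T^7$ for Lipschitz perturbations.
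3. No stable linear filter of the same order has a larger exponent, whatever its poles and zeros.
4. For $\beta<1$, the exponents approach a limit that applies to every rate-limited compensating signal.

We know of no earlier determination of these exponents. Several ingredients are classical. The energy function in Lemma 3 is of RISE type [9], Lemma 5 adapts the right-half-plane zero limitation [13], and Lemma 6 uses Tsypkin's square-wave method [6].

Section II collects preliminaries and Section III states the problem. Sections IV and V contain the main results. Section VI checks them on closed-form examples, and Section VII concludes. Proofs are in the Appendix.

## II. Preliminaries

The followers $1,\dots,N$ and the leader $0$ are the nodes of a digraph with weights $\alpha_{ij}$. We write $\operatorname{Sign}$ for the sign function with $\operatorname{Sign}0=[-1,1]$. Solutions are locally absolutely continuous and need not be unique.

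The notation $X\lesssim Y$ means $X\le CY$, with $C$ independent of the filter and of $T$ and $R$. We write $X\asymp Y$ when this holds in both directions.

A *filter* is a real, strictly proper rational function $F(\lambda)$ with all poles in $\operatorname{Re}\lambda<0$. Its *order* is its number of poles, counted with multiplicity. If $f$ is its impulse response, its *rate bound* is
$$R(F)=|f(0)|+\int_0^\infty|\dot f|\,dt .$$
This is the least bound on the derivative of the output, over inputs bounded by one, starting from rest. It satisfies $|\lambda F(\lambda)|\le R(F)$ for $\operatorname{Re}\lambda\ge0$. We put $\|F\|_\infty=\sup_{\operatorname{Re}\lambda\ge0}|F(\lambda)|$.

Fix $\Gamma,M>0$ and $0\le\beta<2$. The class $\mathcal W_\beta$ consists of the measurable functions on $[0,\infty)$ with
$$|\omega(t)|\le\Gamma,\qquad|\omega(t+2h)-2\omega(t+h)+\omega(t)|\le Mh^\beta\quad(h>0).$$
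For suitable $M$, it contains the functions bounded by $\Gamma$ that are $\beta$-Hölder ($\beta\le1$) or have a $(\beta-1)$-Hölder derivative ($\beta>1$) with a given constant. For $\beta=0$ and $M=4\Gamma$, it is the class used in [1].

**Lemma 1.** A filter of order at most $m$ satisfies $\int_0^\infty|f|\,dt\le2m\|F\|_\infty$. ∎

**Lemma 2.** (a) For $\omega\in\mathcal W_\beta$ and $h>0$, there is a function $\omega^h$ on $[h,\infty)$ with
$$|\omega^h|\le\Gamma,\qquad|\omega-\omega^h|\le Mh^\beta,\qquad|\ddot\omega^h|\le Mh^{\beta-2}.$$
(b) On a half-line, $\|\dot g\|_\infty^2\le4\|g\|_\infty\|\ddot g\|_\infty$. ∎

**Lemma 3.** For each integer $a\ge0$ and each $D\in(0,1)$, there are $\theta_0\in(0,1)$ and $C_0\ge1$ with the following property. Let $y,p,w,d$ be locally absolutely continuous. Suppose that, for almost all large $t$,
$$\dot y=-ap-w+\varepsilon,\qquad\dot p=\sigma-d,\qquad\dot w=\sigma-d-w,\qquad\sigma\in\operatorname{Sign}y,\tag{1}$$
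$$|d|\le D,\qquad|\varepsilon|\le\delta\le\theta_0,\qquad-\dot d\,y\le\theta_0\min(1,|y|).\tag{2}$$
Then $\limsup_{t\to\infty}(|y|+ap^2+w^2)\le C_0\delta$. ∎

## III. Problem Statement

As in [1], the followers and the leader obey
$$\dot x_i=Ax_i+Bu_i+B\omega_i,\qquad\dot x_0=Ax_0 .$$
Here $A\in\mathbb R^{n\times n}$ is a companion matrix and $B=(0,\dots,0,b)^\top$ with $b>0$. The tracking errors are $e_i=x_i-x_0$.

**Assumption 1.** Every $\omega_i$ belongs to $\mathcal W_\beta$. ∎

The objective is to minimize $\limsup_{t\to\infty}\max_i\|e_i(t)\|$ with a compensating control that is generated by a relay and a filter of limited order and rate.

## IV. Proposed Distributed Consensus Protocol

Each follower applies $u_i=u_i^0-v_i$, where
$$u_i^0(t)=-\sum_{j=0}^N\alpha_{ij}k_{ij}\big(x_i(t-\tau_{ij}(t))-x_j(t-\tau_{ij}(t))\big)$$
and the $k_{ij}$ are constant row vectors. The switching function is
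$$s_i=\tfrac1b(\mathbf 1^\top x_i+z_i),\qquad\dot z_i=-\mathbf 1^\top(Ax_i+Bu_i^0),\qquad z_i(0)=-\mathbf 1^\top x_i(0).$$
The signal $v_i$ is the output of a minimal realization of a filter $F$, driven by $\sigma_i\in\operatorname{Sign}s_i$. Dropping the index, each follower contains the loop
$$\dot s=\omega-v,\qquad v=F\sigma,\qquad\sigma\in\operatorname{Sign}s,\qquad s(0)=0.\tag{3}$$

The smoothed protocol of [1] is the case $F=\rho/(T\lambda+1)$. We have merged its two gain factors into one. We have also reversed the printed sign of $Ax_i$ in $\dot z_i$, as the formula for $\dot s_i$ in [1] requires.

**Assumption 2.** The admissible delays are continuous and take values in $[0,\tau^\star]$. For $\omega_i=v_i=0$, the error system is exponentially stable, uniformly in the initial time and in the admissible delays. ∎

The matrix inequalities of [1] are intended to certify nominal stability, but any test may be used. Define
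$$E(F)=\sup\ \limsup_{t\to\infty}\max_i\|e_i(t)\|.$$
The supremum is over all perturbations in $\mathcal W_\beta$, admissible delays, initial histories, initial filter states, and solutions.

Put
$$q=\frac\beta{2-\beta},\qquad\gamma_m=1+4\sum_{j=1}^{m-1}q^j+2q^m .$$
We propose the filter bank
$$F_T(\lambda)=\sum_{j=1}^m\frac{\rho_j}{T_j\lambda+1},\qquad T_1=T,\quad T_{j+1}=KT\,(TT_j)^q,\quad\rho_j=\rho\,\frac{T_j}T.\tag{4}$$
Its rate bound is $R(F_T)=2m\rho/T$.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $\rho>\Gamma$. Suppose that $0<\beta<2$ and $m\ge1$, or that $\beta=0$ and $m=1$. There is $K_0$ such that, for each fixed $K\ge K_0$ and all sufficiently small $T$,*
$$E(F_T)\lesssim T^{\gamma_m}.$$ ∎

**Remark 1.** For $\beta>0$ we have $\rho_{j+1}/\rho_j\to0$ as $T\to0$. The added filters therefore have a vanishing effect on the control amplitude. Their role is to damp the oscillation left by the preceding filters. The constant $K_0$ depends only on $\Gamma,M,\rho,\beta,m$, so tuning needs no knowledge of the network.

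**Remark 2.** As in [1], each follower measures its own state exactly and without delay. Sampling, noise and hysteresis in the relay are not covered.

## V. Solving the Optimization over Filters

We now consider the problem
$$E_m(R)=\inf\{E(F):\ F\text{ has order at most }m,\ R(F)\le R\}.$$
Complex or repeated poles, unstable zeros and any relative degree are allowed.

**Theorem 2.** *Let Assumptions 1 and 2 hold, with $0\le\beta<2$, and fix $m\ge1$. For all sufficiently large $R$,*
$$E_m(R)\asymp R^{-\gamma_m}.$$
*The order is attained by (4) with $T=2m\rho/R$. For $\beta=0$, one filter suffices.* ∎

In particular, no filter rejects the whole class $\mathcal W_\beta$ exactly from all initial states. The next bound makes no assumption on how $v_i$ is generated, and even allows advance knowledge of the perturbation.

**Theorem 3.** *Let Assumption 2 hold and let $0\le\beta<1$. For each sufficiently large $R$, there is $\omega_i\in\mathcal W_\beta$ such that every control $u_i=u_i^0-v_i$ with $|\dot v_i|\le R$ gives*
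$$\limsup_{t\to\infty}\max_j\|e_j(t)\|\gtrsim R^{-(1+\beta)/(1-\beta)} .$$
*Moreover, $\gamma_m\to(1+\beta)/(1-\beta)$ as $m\to\infty$.* ∎

**Remark 3.** Theorems 1 and 2 with $m=1$ show that the filter of [1], with $\rho>\Gamma$, has $E\asymp T^{(2+\beta)/(2-\beta)}$. The saturation $v=\rho\operatorname{sat}(s/\rho T)$ has a control rate of the same order. Inside its boundary layer $\dot s=\omega-s/T$, so a fixed small sinusoid produces an error of order $T$. The advantage asserted in [1] thus holds, with a larger exponent, for every $\beta>0$. For merely bounded perturbations the two orders coincide.

**Remark 4.** The lower bounds use only constants, sinusoids and $\sin^2$ pulses. For $\beta=1$ they remain valid for perturbations with any prescribed Lipschitz constant, after decreasing the constant $\Omega_0$ in the Appendix.

## VI. Verification of Results

The checks in this section are analytic. Some values of the optimal exponent are listed below.

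| $\beta$ | $\gamma_1$ | $\gamma_2$ | $\gamma_3$ | $\lim\gamma_m$ |
|---|---|---|---|---|
| $0$ | $1$ | $1$ | $1$ | $1$ |
| $1/2$ | $5/3$ | $23/9$ | $77/27$ | $3$ |
| $1$ | $3$ | $7$ | $11$ | $\infty$ |
| $3/2$ | $7$ | $31$ | $103$ | $\infty$ |

The exponent $3$ can be seen in an exact solution. Take $F=\rho/(T\lambda+1)$, a constant $0<L<\rho/T$, and $h=2T\operatorname{artanh}(LT/\rho)$. On $[0,h]$ put
$$s=\frac\rho{2T}\,t(h-t),\qquad v=\rho\Big(1-\frac{2e^{-t/T}}{1+e^{-h/T}}\Big),\qquad\omega=\dot s+v,$$
and let all three signals change sign under $t\mapsto t+h$. They solve (3). Since $\dot\omega=-v/T$, we have $|\dot\omega|\le L$ and $|\omega|\le Lh/2$, while
$$\max|s|=\frac{\rho T}2\operatorname{artanh}^2\frac{LT}\rho\sim\frac{L^2T^3}{2\rho}.$$

The simulation in [1] uses $T=0.01$ and biased sinusoids with bias at most $3$, amplitude at most $6$ and frequency at most $3$ Hz. Their Lipschitz constant is at most $L=36\pi$. If we take $\rho=10$, the solution above has $|\omega|<0.13$ and a persistent amplitude $\max|s|\approx6.5\times10^{-4}$.

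The much larger sinusoids of [1] are nevertheless rejected exactly. The RISE function [9]
$$V=\frac{(T\dot s+s)^2}{2T}+\rho|s|-(\omega+T\dot\omega)s$$
satisfies $T\dot V=(\omega-T^2\ddot\omega)s-\rho|s|$. For those signals, $|\omega+T\dot\omega|$ and $|\omega-T^2\ddot\omega|$ are both below $9.22$. Hence $|s|$ is integrable, and $s\to0$ because $s$ is Lipschitz. Tests with slow sinusoids therefore do not reveal the worst-case error.

## VII. Conclusions

We have determined the optimal order of worst-case accuracy for integral sliding mode consensus with an ideal relay and a linear filter of given order and rate, over an exponentially stable delayed network. The first-order filter of [1] has the best exponent for its order. When the perturbations have smoothness $0<\beta<2$, a bank of first-order filters improves on it, and no other filter of the same order has a larger exponent. Sharp constants and the effect of measurement noise remain open.

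## Appendix

**Proof of Lemma 1.** The integral is at most twice the sum of the Hankel singular values, and each of these is at most $\|F\|_\infty$. See [14, Ch. 4]. ∎

**Proof of Lemma 2.** For (a), take the Steklov mean
$$\omega^h(t)=\frac1h\int_{-h}^h\Big(1-\frac{|r|}h\Big)\omega(t+r)\,dr .$$
Then $\omega^h-\omega$ is half an average of centered second differences with steps at most $h$. Also, $h^2\ddot\omega^h$ is the centered second difference with step $h$. Part (b) is Landau's inequality [15]. ∎

**Proof of Lemma 3.** Let $H=|y|-dy+\frac12ap^2+\frac12w^2$ and $\theta'=\theta_0/(1-D)$. Since $\frac d{dt}|y|=\sigma\dot y$ almost everywhere,
$$\dot H=-w^2+(\sigma-d)\varepsilon-\dot dy\le-w^2+2\delta+\theta'\min(1,H).\tag{5}$$
For large $t$ we have $|w|\le2$, and hence $|\dot w|\le4$. Let $I=[k,k+1]$ with $k$ large, and put $Q=\int_Iw^2$. We claim that
$$\min\big(1,\min_IH\big)\le C(Q+\delta),\tag{6}$$
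where $C$ depends only on $a$ and $D$.

Put $\eta=(1-D)/2$. If $|w|>\eta/10$ somewhere on $I$, then $Q$ exceeds a positive constant and (6) holds. Otherwise $\sigma\dot w\in[\eta,4]$ wherever $y\ne0$. Every subinterval on which $y\ne0$ then has length at most $1/5$. So $y$ has zeros $t_1,t_2\in I$ with $t_2-t_1\ge1/2$.

Let $t_0$ minimize $|w|$ over the zeros of $y$ in $I$. Consider a component of $\{y\ne0\}$ in $[t_1,t_2]$, on which $w$ is monotone.

- If $w$ keeps its sign, then $w^2\ge w(t_0)^2$ on the component.
- Otherwise, let $W\ge|w(t_0)|$ be the maximum of $|w|$ there. The length is at most $2W/\eta$, and the integral of $w^2$ is at least $W^3/12$.

In both cases the mean of $w^2$ is at least $\eta w(t_0)^2/24$. On the zero set of $y$ we also have $w^2\ge w(t_0)^2$. Thus $w(t_0)^2\le48Q/\eta$.

Next, $p-w$ has derivative $w$, so it varies by at most $\sqrt Q$ on $I$. Integrating $\dot y=-a(p-w)-(a+1)w+\varepsilon$ over $[t_1,t_2]$ gives
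$$a\,|p(t_0)-w(t_0)|\le(3a+2)\sqrt Q+\delta .$$
As $y(t_0)=0$ and $a$ is an integer, $H(t_0)\le C(Q+\delta^2)$. This proves (6).

Write $H_k=H(k)$ and $\hat H_k=\min(1,H_k)$. If $\theta'\le1/2$, then (5) gives $\min(1,H)\le2\hat H_k+4\delta$ on $I$. Hence $\dot H+w^2\le\epsilon_k:=4\delta+2\theta'\hat H_k$ on $I$, and
$$Q\le H_k-H_{k+1}+\epsilon_k,\qquad H_{k+1}\le\min_IH+\epsilon_k .$$
Insert these in (6), require $4\theta'(C+1)\le1$, and set $Y_k=CH_k+\hat H_k$. We obtain
$$Y_{k+1}\le Y_k-\tfrac12\hat H_k+(5C+4)\delta\le Y_k-\frac{\min(1,Y_k)}{2C+2}+(5C+4)\delta .$$
If $(2C+2)(5C+4)\theta_0<1$, it follows that $\limsup Y_k\le(2C+2)(5C+4)\delta$. Finally, $H\le H_k+\epsilon_k$ on $I$. ∎

For a solution of (3), define
$$\operatorname{osc}s=\limsup_{t\to\infty}\max_{0\le r\le1}|s(t+r)-s(t)| .$$

**Lemma 4.** Under Assumption 2, for any signals $v_i$,
$$\max_i\operatorname{osc}s_i\lesssim\limsup_{t\to\infty}\max_i\|e_i\|\lesssim\limsup_{t\to\infty}\max_i|s_i| .$$

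*Proof.* We have $\dot e_i=Ae_i+Bu_i^0+B\dot s_i$, and $u_i^0$ is linear in the delayed errors. Integration over $[t,t+r]$ gives the first inequality. The variables $e_i-Bs_i$ satisfy the nominal error equation, with a forcing term that is linear in present and delayed values of the $s_j$. Variation of constants [16, Ch. 6] gives the second inequality. ∎

**Proof of Theorem 1.** By Lemma 4, it suffices to bound $\limsup|s|$. Write $v=\sum_{l=1}^m\rho_l\mu_l$, where $T_l\dot\mu_l=\sigma-\mu_l$. Then $\limsup|\mu_l|\le1$. All bounds below are meant for sufficiently small $T$ and sufficiently large $t$.

Define $T_{m+1}$ and $\rho_{m+1}$ by the recursion in (4). It gives $T_j\asymp T^{1+2q+\dots+2q^{j-1}}$. Thus $T_m\rho_{m+1}\asymp T^{\gamma_m}$, and $T_{j+1}/T_j\to0$ when $\beta>0$.

*Step 1: a first bound.* The signal $\zeta=\omega-\sum_{l\ge2}\rho_l\mu_l$ satisfies $|\zeta|\le(\rho+\Gamma)/2$, and
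$$\frac d{dt}(s-\rho T\mu_1)=\zeta-\rho\sigma .$$
So $s-\rho T\mu_1$ decreases at a rate bounded away from zero while $s>0$, and increases likewise while $s<0$. Hence $s$ has arbitrarily large zeros. If $t_0$ is the last zero before $t$, then $|s(t)|\le\rho T|\mu_1(t)-\mu_1(t_0)|$. Therefore $\limsup|s|\le2\rho T$. This settles $\beta=0$, and we now assume $\beta>0$.

*Step 2: constants and approximations.* Put $\Delta=(1-\Gamma/\rho)/(4m)$ and $D_j=\Gamma/\rho+2j\Delta$. Let $\theta_0,C_0$ be valid in Lemma 3 for $D=D_m$ and all $a<m$. Set $C_*=4mC_0$, and choose $\theta>0$ with
$$4m\sqrt\theta\le\Delta,\qquad9\sqrt\theta\le\theta_0,\qquad(2m+C_*)\theta\le\theta_0,\qquad2C_0\theta<1 .$$
Let $K_0=(M/\theta\rho)^{1+q}$. Lemma 2(a), with $Mh^{\beta-2}=\theta\rho/(TT_j)$, gives functions $\omega^{(j)}$ satisfying
$$|\omega^{(j)}|\le\Gamma,\qquad|\omega-\omega^{(j)}|\le\theta\rho_{j+1},\qquad|\ddot\omega^{(j)}|\le\frac{\theta\rho}{TT_j}.$$
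Lemma 2(b) gives $|\dot\omega^{(1)}|\le2\sqrt\theta\rho/T$ and $|\dot\omega^{(j)}-\dot\omega^{(j-1)}|\le4\theta\rho/T$. Hence $T|\dot\omega^{(j)}|/\rho\le\Delta$ for all $j\le m$.

*Step 3: the induction.* We prove for $j=1,\dots,m$ that
$$|s|\le C_*T_j\rho_{j+1},\qquad|\dot s|\le\theta\rho_j,\qquad|\mu_l|\le D_j\quad(l\le j).\tag{7}$$
The case $j=m$ gives the theorem.

At stage $j$, we measure time in units of $T_j$ and denote derivatives in this time by primes. Put
$$y=\frac s{\rho_jT_j},\qquad\varepsilon_k=\frac1{\rho_j}\Big(\omega-\omega^{(k)}-\sum_{l>j}\rho_l\mu_l\Big),\qquad\delta_j=\frac{3m\rho_{j+1}}{\rho_j}.$$
Then $|\varepsilon_j|\le\delta_j$, and $\delta_j\to0$ as $T\to0$. For $j\ge2$ we also have $|\varepsilon_{j-1}|\le2\theta$.

It suffices to obtain (1) and (2) with $\varepsilon=\varepsilon_j$ and $|\mu_j-w|\le D_{j-1}+\Delta$. Indeed, Lemma 3 then gives $\limsup|y|\le C_0\delta_j$, and shows that $w$ and $y'=\dot s/\rho_j$ are ultimately $O(\sqrt{\delta_j})$. These bounds imply (7).

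For $j=1$, take
$$a=0,\qquad w=\mu_1-\omega^{(1)}/\rho,\qquad d=(\omega^{(1)}+T\dot\omega^{(1)})/\rho,$$
and let $p$ be any primitive of $\sigma-d$. Then (1) holds, $|d|\le D_1$ and $|d'|\le3\sqrt\theta$. Step 1 gives $|y|\le3$, so (2) holds.

*Step 4: stage $j\ge2$.* Assume that (7) holds for $j-1$ after a time $t_*$. Put $a=j-1$ and $\ell=T_j/T_{j-1}\le\theta$. The hypothesis gives $|y|\le C_*/\ell$ and $|y'|\le\theta/\ell$. For $k\in\{j-1,j\}$, define
$$g=\sum_{l<j}\mu_l+\frac T\rho\dot\omega^{(k)},\qquad\bar\mu'=\frac{g-a\bar\mu}{a+1},\qquad\bar\mu(t_*)=\frac{g(t_*)}a,$$
$$d=\frac{g+\bar\mu}{a+1},\qquad w=\mu_j-\bar\mu,\qquad ap=\bar\mu+\frac1{\rho_j}\Big(\sum_{l<j}\rho_l\mu_l-\omega^{(k)}\Big).$$
We have $\bar\mu'=d-\bar\mu$ and $(\rho_l\mu_l/\rho_j)'=\sigma-\mu_l$. Substitution shows that (1) holds with $\varepsilon=\varepsilon_k$. The functions $g/a$, $\bar\mu$ and $d$ are bounded by $D_{j-1}+\Delta$.

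It remains to check the last condition in (2). Differentiation gives
$$d'(t)=\int_{[0,\,t-t_*]}g'(t-r)\,\Pi(dr).$$
Here $\Pi$ has an atom $1/(a+1)$ at zero and the density $e^{-ar/(a+1)}/(a+1)^2$. Its mass is $1/a$ and its first moment is $1/a^2$. Write $g'=g_1+g_2$, where
$$g_1=\sum_{l<j}\frac{T_j}{T_l}(\sigma-\mu_l),\qquad|g_2|\le\theta\,\frac{T_j}{T_k}.$$
We have $|g_1|\le2m\ell$. Also $yg_1\ge0$, because $|\mu_l|\le1$ for $l<j$. Comparing $y(t)$ with $y(t-r)$ therefore gives
$$-y(t)g_1(t-r)\le2m\ell\min\big(|y(t)|,\,r\theta/\ell\big).$$
Thus $g_1$ contributes at most $2m\theta\min(1,|y|)$ to $-d'y$.

First take $k=j-1$. Then $g_2$ contributes at most $\theta\ell|y|\le C_*\theta\min(1,|y|)$. Lemma 3 applies with $\delta=2\theta$, and gives $|y|\le1$ for large $t$.

Now take $k=j$. Since $|y|\le1$, the contribution of $g_2$ is at most $\theta\min(1,|y|)$. So (2) holds with $\delta=\delta_j$, which completes the induction. ∎

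For the lower bounds, let $S(F)$ be the supremum of $\operatorname{osc}s$ over $\omega\in\mathcal W_\beta$ and all solutions of (3). By Lemma 4, $E(F)\gtrsim S(F)$. Put
$$\Omega(\nu)=\Omega_0(1+\nu)^{-\beta},\qquad\Omega_0=\min(\Gamma,M/2\pi^2).$$
Any function with $|\omega|\le\Omega(\nu)$ and $|\ddot\omega|\le2\pi^2\nu^2\Omega(\nu)$ lies in $\mathcal W_\beta$, because $\min(1,r^2)\le r^\beta$.

**Lemma 5.** If $\nu>0$ and $S(F)\le\dfrac{\Omega(\nu)}{28(1+\nu)}$, then $F(\nu)\ge\Omega(\nu)/28$.

*Proof.* If $F(0)\le0$, the solution with $\omega=\Gamma$, $\sigma=1$ and $v=F(0)$ gives $S(F)\ge\Gamma$. Hence $F(0)>0$.

Fix $z\in(0,\nu]$, and realize the filter as $\dot\chi=A_F\chi+B_F\sigma$, $v=C_F\chi$. The bounded signal $\xi=C_F(A_F-zI)^{-1}\chi$ satisfies $\dot\xi=z\xi+v-F(z)\sigma$. Since $v=\omega-\dot s$,
$$\xi(t)+\int_0^\infty e^{-zr}\omega(t+r)\,dr=\int_0^\infty e^{-zr}\big(\dot s+F(z)\sigma\big)(t+r)\,dr .$$

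Construct the perturbation and a solution together, interval by interval. On $[k/z,(k+1)/z]$, let $\omega=\pm\Omega(z)\sin^2(\pi zt)$, with the sign of $\xi(k/z)$ (either sign if this vanishes). At $t=k/z$, the left side has modulus at least
$$\frac{\Omega(z)}z\Big(1-\frac1{e-1}\Big)\int_0^1e^{-r}\sin^2\pi r\,dr\ge\frac{\Omega(z)}{14z}.$$
After integration by parts, the upper limit of the modulus of the right side is at most $(1+1/z)S(F)+|F(z)|/z$. Since $\Omega(z)/(1+z)$ decreases, we get $|F(z)|\ge\Omega(z)/28$ on $(0,\nu]$. By continuity, $F$ is positive there. ∎

For $\nu\ge1$, put $h=1/\nu$. Let $\sigma_\nu$ be the square wave that equals $1$ on $(0,h)$ and changes sign under $t\mapsto t+h$. Let $v_\nu$ be the periodic response of $F$ to it, and define
$$J(\nu)=\nu\int_0^hv_\nu\,dt,\qquad r(\nu,a)=\max_{0\le t\le h}|v_\nu(t)-a(t-h/2)| .$$
Note that $|J(\nu)|\le r(\nu,a)$ for every $a$.

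**Lemma 6.** If $a>0$, $r(\nu,a)\le a/(24\nu)$ and $2|J(\nu)|\le\Omega(\nu)$, then $S(F)\ge a/(16\nu^2)$.

*Proof.* Take $\omega=\frac\pi2J(\nu)\sin\pi\nu t$, which lies in $\mathcal W_\beta$, and put $s=\int_0^t(\omega-v_\nu)$. Then $s(h)=0$, so $s(t+h)=-s(t)$. The function $s-\frac a2t(h-t)$ vanishes at $0$ and $h$. Its derivative has modulus at most $3r(\nu,a)\le ah/8$ on $[0,h]$. Hence $s\ge\frac a4t(h-t)$ there. Thus $\sigma_\nu\in\operatorname{Sign}s$, so we have a solution of (3), and $s(h/2)\ge ah^2/16$. ∎

**Lemma 7.** Let $F$ have order at most $m$ and $R(F)\le R$. Then $F$ is a sum of filters $F_j$, with disjoint nonempty sets of poles, for which the following holds. Let $c_j$ be the largest pole modulus of $F_j$, and put
$$\kappa_j=\|F_j\|_\infty,\qquad a_j=\lim_{\lambda\to\infty}\lambda F_j(\lambda),\qquad P_j(\nu)=\kappa_j\min(1,c_j^2/\nu^2),\qquad a(\nu)=\sum_{3c_j\le\nu}a_j .$$
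Then $\kappa_jc_j\lesssim R$, and for $\nu\ge1$,
$$|F(\nu)-a(\nu)/\nu|+r(\nu,a(\nu))\lesssim\sum_jP_j(\nu).\tag{8}$$
The constants depend only on $m$.

*Proof.* Suppose that a filter of order at most $m$ has no pole modulus in $(2\varrho/3,3\varrho/2)$. Then its maximum on $|\lambda|=\varrho$ is at most a constant times its maximum on the right half of that circle. Indeed, the modulus of the denominator varies by a factor of at most $5^m$. For the numerator, the two maxima are equivalent norms on a finite-dimensional space.

Order the poles by modulus, and start a new group whenever the ratio of consecutive moduli exceeds $4$. Let $F_j$ collect the partial fractions of group $j$. Its least pole modulus $\underline c_j$ is at least $4^{-m}c_j$. Let $\mathcal A_u$ be the annulus $\underline c_j/u<|\lambda|<uc_j$.

By the first paragraph and $|\lambda F|\le R$, we have $|F|\lesssim R/c_j$ on $\partial\mathcal A_{3/2}$ and $\partial\mathcal A_{5/2}$. Cauchy's formula on the first contour gives $|F_j|\lesssim R/c_j$ outside $\mathcal A_2$. On the second, it gives $|F-F_j|\lesssim R/c_j$ inside $\mathcal A_2$. In the right half of $\mathcal A_2$ we also have $|F|\lesssim R/c_j$. Hence $\kappa_jc_j\lesssim R$.

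Applied to $F_j$, the first paragraph gives $|F_j|\lesssim\kappa_j$ on $|\lambda|=2c_j$. The Laurent expansion then yields
$$|F_j(\lambda)-a_j/\lambda|\lesssim\kappa_jc_j^2/|\lambda|^2\qquad(|\lambda|\ge3c_j).$$
For groups with $3c_j\le\nu$, apply this at $\lambda=\nu$ and to each term of the Fourier series of $\sigma_\nu$. The part $a_j/\lambda$ produces $a_j(t-h/2)$. For the other groups, $\kappa_j\le9P_j(\nu)$, and Lemma 1 bounds the response by $2m\kappa_j$. This proves (8). ∎

**Proof of Theorem 2.** The upper bound is Theorem 1. For $\beta=0$, the lower bound follows from Theorem 3, proved independently below, with the filter started at rest.

Let $\beta>0$, and suppose that the lower bound fails. Then there is a sequence of admissible filters with $R\to\infty$ and $S(F)=o(R^{-\gamma_m})$. We write $X\ll Y$ if $X/Y\to0$ along this sequence. Define
$$\nu_0=1,\qquad\nu_j^{2-\beta}=R^2\nu_{j-1}^\beta,\qquad\nu_*=R^{\gamma_m/(1+\beta)} .$$
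Solving the recursion gives
$$R/\nu_j^2=R^{-\gamma_j}\quad(j\ge1),\qquad\nu_*/\nu_{m-1}=R^{(1+2q)q^{m-1}/(1+\beta)}\to\infty .$$

*Step 1: the pole groups cover all frequencies up to $\nu_*$.* For large $R$, we have $S(F)\le\Omega(\nu)/(500\nu)$ on $[1,\nu_*]$. Lemma 5 gives $F(\nu)\ge\Omega(\nu)/28$ there, and its proof gives $F(0)>0$.

Suppose that the left side of (8) were at most $\Omega(\nu)/1000$ at such a $\nu$. Then $a(\nu)/\nu\ge\Omega(\nu)/30$, and Lemma 6 would give $S(F)\ge\Omega(\nu)/(480\nu)$, a contradiction. Hence, for a constant $c>0$, the sets
$$I_j=\{\nu>0:\ P_j(\nu)\ge c\nu^{-\beta}\}$$
cover $[1,\nu_*]$. Each nonempty $I_j$ is an interval $[l_j,u_j]$ containing $c_j$, with
$$\kappa_j=c\,l_j^{-\beta},\qquad b_j:=\kappa_jc_j^2=c\,u_j^{2-\beta}.$$
The bound $\kappa_jc_j\lesssim R$ becomes
$$u_j^{2-\beta}\lesssim R^2l_j^\beta .\tag{9}$$

*Step 2: the poles are real and widely separated.* Take a minimal subcover, and relabel it so that $l_1\le1$ and $l_j<l_{j+1}\le u_j<u_{j+1}$. By (9) and induction, $l_j\lesssim\nu_{j-1}$ and $u_j\lesssim\nu_j$. Since $\nu_*\gg\nu_{m-1}$, the subcover has $m$ members. Each group is therefore a single simple pole, which must be real. So
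$$F(\lambda)=\sum_{j=1}^m\frac{a_j}{\lambda+c_j},\qquad\kappa_j=\frac{|a_j|}{c_j}.$$

Moreover, $l_{j+1}\gg\max(1,l_j)$ and $u_{j+1}\gg u_j$. Otherwise, along a subsequence, we would have $u_{j+1}\lesssim\nu_j$, and (9) would give $u_m\lesssim\nu_{m-1}$. Consequently
$$\kappa_{j+1}\ll\kappa_j,\qquad b_j\ll b_{j+1},\qquad c_j\ll c_{j+1}.$$

*Step 3: a persistent oscillation.* Since $F(0)>0$ and $\kappa_1$ dominates, $a_1>0$. Let $j$ be the largest index with $a_1,\dots,a_j>0$, and pass to a subsequence on which $j$ is constant. We show that
$$S(F)\gtrsim u_j^{-\beta}/c_j .\tag{10}$$

Suppose first that $j=m$. Take $\nu=\Lambda u_m\ge\Lambda c_m$, where $\Lambda\ge3$ is a constant. Then $a(\nu)\ge a_m$, and (8) gives
$$r(\nu,a(\nu))\lesssim\frac{b_m}{\nu^2}\le\min\Big(\frac{a_m}{\Lambda\nu},\ c\,\Lambda^{\beta-2}\nu^{-\beta}\Big).$$
For large fixed $\Lambda$, Lemma 6 applies. It gives $S(F)\gtrsim a_m/u_m^2\asymp u_m^{-\beta}/c_m$.

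Suppose next that $j<m$, so that $a_{j+1}<0$. Put $\nu^\circ=(b_j/\kappa_{j+1})^{1/2}$. Then $c_j\ll\nu^\circ\ll c_{j+1}$ and $\nu^\circ\ge l_{j+1}\gg1$. Direct integration gives
$$J(\nu)=\sum_{k=1}^m\frac{a_k}{c_k}\Big(1-\frac{\tanh(c_k/2\nu)}{c_k/2\nu}\Big).$$
For $\nu=\Lambda\nu^\circ$ with $\Lambda\in[1/10,1]$, this equals
$$\kappa_{j+1}\Big(\frac1{12\Lambda^2}-1+o(1)\Big).$$
So $J$ vanishes at some such $\nu$. At that point $a(\nu)\ge a_j$, and (8) gives $r(\nu,a(\nu))\lesssim b_j/\nu^2\ll a_j/\nu$. Lemma 6 yields
$$S(F)\gtrsim\frac{a_j}{\nu^2}\asymp\frac{\kappa_{j+1}}{c_j}\gtrsim\frac{u_j^{-\beta}}{c_j}.$$
This proves (10).

Finally, $c_j\lesssim R/\kappa_j\lesssim R\nu_{j-1}^\beta$ and $u_j\lesssim\nu_j$. Hence (10) gives
$$S(F)\gtrsim\frac1{R\,\nu_{j-1}^\beta\nu_j^\beta}=\frac R{\nu_j^2}\ge R^{-\gamma_m},$$
contrary to the choice of the sequence. ∎

**Proof of Theorem 3.** For large $R$, choose $\nu\ge1$ with $\nu\Omega(\nu)=R$. Then $\nu\asymp R^{1/(1-\beta)}$. Let $h=1/\nu$ and $\omega_i=\Omega(\nu)\sin\pi\nu t$. At every $t=2kh$, the equation $\dot s_i=\omega_i-v_i$ gives
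$$|s_i(t+2h)-2s_i(t+h)+s_i(t)|\ge\frac4\pi\Omega(\nu)h-Rh^2=\Big(\frac4\pi-1\Big)\frac R{\nu^2}.$$
Thus $\operatorname{osc}s_i\gtrsim R^{-(1+\beta)/(1-\beta)}$. The first inequality of Lemma 4, which uses only the equation of follower $i$, gives the bound. Since $q<1$, we have $\gamma_m\to1+4q/(1-q)=(1+\beta)/(1-\beta)$. ∎
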